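\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for\\ Stochastic Quadratic Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Guigues and Washington for Stochastic Quadratic Dynamic Programming (SQDP). Strong convexity forces the decisions at every node of the scenario tree to converge, whichever scenarios are sampled. The limit at a node can therefore be identified from the iterations that visit this node. The argument needs no Lipschitz estimate, conditional expectation or law of large numbers. It also proves more: independent sampling can be replaced by any rule that visits each node infinitely often. For the deterministic version of the method, QCSC, we include a brief proof of the complexity bound with smaller constants.
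\end{abstract}

\noindent\textbf{Keywords.} Stochastic programming, SDDP, quadratic cuts, strong convexity.

\noindent\textbf{AMS subject classifications:} 90C15, 90C25, 90C39.

\section{Introduction}\label{sec:intro}

In this paper, we simplify the convergence analysis of SQDP, a method proposed in Guigues and Washington (2025) \cite{GW} for multistage stochastic programs with strongly convex costs. SQDP is the variant of Stochastic Dual Dynamic Programming (SDDP, Pereira and Pinto (1991) \cite{PP}) in which the cuts are quadratic. The main result about it is \cite[Theorem 6.4]{GW}. It says that, almost surely, the models become exact along the decisions computed at every node, the lower bounds tend to the optimal value, and all accumulation points of the policies are optimal.

The proof in \cite{GW} follows Girardeau et al.\ (2015) \cite{GLP} and Guigues (2016) \cite{G16}. For each node, it first treats the iterations that visit the node, using Lipschitz bounds on the models and a lemma from \cite{GLP}. The remaining iterations are handled by a further lemma, which rests on the strong law of large numbers. Optimality of the accumulation points is a third argument, for which the reader is sent to \cite{G16}.

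Quantitative analyses of SDDP were given in Lan (2022) \cite{Lan}, in Forcier and Lecl\`ere (2023) \cite{FL} and, for a modified algorithm with strongly convex costs, in Barros and Guigues (2026) \cite{BG}. The shortest earlier route to the theorem that we know goes through Lecl\`ere (2026) \cite[Theorem 3.5]{L26}, which implies that the optimality gap vanishes almost surely. That route requires a uniform Lipschitz constant for the cuts, an identity expressing the gap as a conditional expectation, a volume or covering estimate, and a potential function. In return it gives rates and does not need strong convexity.

Our observation is that strong convexity makes all of these tools unnecessary for convergence. The proof has two steps.
\begin{enumerate}
\item The models increase to a limit, and the limiting subproblems have unique solutions. Hence the \emph{whole sequence} of decisions converges at each node, regardless of the sampling.
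\item Along the visits to a node, we pass to the limit in the inequality given by the new cut. This shows that the limiting model is exact at the limiting decision.
\end{enumerate}
Because of the first step, the iterations that miss a node need no treatment at all. Probability is used only to say that each node is visited infinitely often.

Several ingredients are borrowed. The plan of letting the policy settle before invoking the sampling comes from the linear case, Philpott and Guan (2008) \cite{PG}, where there are finitely many cuts. Taking the monotone limit of the models and passing to the limit in the cut inequality appear in Akian et al.\ (2020) \cite{ACT}, for Lipschitz problems with scenarios chosen by means of upper and lower approximations. Convergence of minimizers under monotone limits is classical \cite[Chapter 7]{RW}. Our contribution is to use it along the tree to remove the probabilistic part of the analysis.

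Section~\ref{sec:qcsc} states the complexity bound for the deterministic method QCSC. It is proved in Appendix~\ref{app:qcsc} and is not used elsewhere. Section~\ref{sec:msp} describes the multistage problem, and Section~\ref{sec:sqdp} recalls SQDP. The convergence theorem is proved in Section~\ref{sec:conv}, and Section~\ref{sec:conc} discusses its scope. We make explicit two conventions on which the proof in \cite{GW} also relies, one on the domain of the costs and one on the slopes of the cuts (Remarks~\ref{rem:reg} and~\ref{rem:slope}).

\subsection{Definitions and notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and set $\X^\varepsilon=\{x:\operatorname{dist}(x,\X)\le\varepsilon\}$. A function $\Psi$ with values in $\R\cup\{+\infty\}$ is $\alpha$-convex on a convex set $S$ if
\[
\Psi((1-s)z+sx)\le(1-s)\Psi(z)+s\Psi(x)-\tfrac{\alpha}{2}s(1-s)\|x-z\|^2
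\]
for all $x,z\in S$ and $s\in(0,1)$. If $\beta$ is a subgradient of $\Psi$ at $z\in S$, the left side is at least $\Psi(z)+s\ip{\beta}{x-z}$. Subtracting $\Psi(z)$, dividing by $s$ and letting $s\to0$ gives
\begin{equation}\label{eq:sc}
\Psi(x)\ge\Psi(z)+\ip{\beta}{x-z}+\tfrac{\alpha}{2}\|x-z\|^2,\qquad x\in S.
\end{equation}
The only result we quote for SQDP is that a real-valued convex function on an open convex subset of $\R^d$ is continuous and has a subgradient at each point \cite[Theorems 10.1 and 23.4]{Rock}.

\section{The deterministic method QCSC}\label{sec:qcsc}

Let $X\subset\R^d$ be nonempty, compact and convex, with diameter $D$. Let $\tilde f$ be finite and $\mu$-convex on $X$, with $\mu>0$, and let $\tilde f'(x)$ be a subgradient of $\tilde f$ at each $x\in X$. As in \cite{GW}, assume that $f'(x):=\tilde f'(x)-\mu x$ satisfies, for some $M,L\ge0$,
\begin{equation}\label{eq:A3}
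\|f'(u)-f'(v)\|\le 2M+L\|u-v\|,\qquad u,v\in X.
\end{equation}
The quadratic cut at $v$ is $q(u,v)=\tilde f(v)+\ip{\tilde f'(v)}{u-v}+\frac\mu2\|u-v\|^2$. Starting from $x_0\in X$, iteration $k\ge1$ of QCSC computes
\[
\Gamma_k=\max_{0\le i<k}q(\cdot,x_i),\qquad
x_k=\operatorname*{argmin}_{X}\Gamma_k,\qquad
t_k=\tilde f(y_k)-\Gamma_k(x_k),
\]
where $y_k$ minimizes $\tilde f$ over $\{x_0,\dots,x_k\}$.

\begin{thm}[Complexity of QCSC]\label{thm:qcsc}
Let $\bar\varepsilon>0$, $\kappa=(8M^2+2\bar\varepsilon L)/(\mu\bar\varepsilon)$ and $\bar t=M^2+(L/2+1)D^2$. Then $\tilde f(y_k)-\min_X\tilde f\le t_k$, and $t_k>\bar\varepsilon$ is possible only if
\[
1\le k<1+(1+\kappa)\log(\bar t/\bar\varepsilon).
\]
\end{thm}

This implies \cite[Theorem 2.1]{GW}, whose bound has $8\bar\varepsilon L$ in place of $2\bar\varepsilon L$ and $4\bar t/3$ in place of $\bar t$.

\section{Multistage problems with strongly convex costs}\label{sec:msp}

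\subsection{Problem and assumptions}

Given $x_0\in\R^d$, we consider
\begin{equation}\label{eq:msp}
\min\ \mathbb{E}\Big[\sum_{t=1}^T f_t(x_t,x_{t-1},\xi_t)\Big]
\quad\text{subject to}\quad x_t\in X_t(x_{t-1},\xi_t),\quad t=1,\dots,T,
\end{equation}
where $x_t$ is a function of $(\xi_1,\dots,\xi_t)$ and
\[
X_t(x,\xi_t)=\{y\in\X_t:\ g_t(y,x,\xi_t)\le0,\ A_ty+B_tx=b_t\}.
\]
The data $A_t,B_t,b_t$ are part of $\xi_t$. These are the constraints of type S2 in \cite{GW}, and type S1 is the case $g_t(y,x,\xi_t)=-y$. We put $\X_0=\{x_0\}$ and assume the following.

\begin{itemize}
\item[(H0)] The vectors $\xi_t$ are independent and $\xi_1$ is deterministic. Each $\xi_t$ takes finitely many values $\xi_{tj}$, with probabilities $p_{tj}>0$.
\item[(H1)] There is $\varepsilon>0$ such that, for all $t$ and $j$:
\begin{itemize}
\item[(a)] $f_t(\cdot,\cdot,\xi_{tj})$ is $\alpha_{tj}$-convex on $\X_t\times\X_{t-1}$, with $\alpha_{tj}>0$;
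\item[(b)] $\X_t$ is a nonempty compact convex set;
\item[(c)] $X_t(x,\xi_{tj})\ne\emptyset$ for all $x\in U_{t-1}$;
\item[(d)] on $\X_t\times U_{t-1}$, the function $f_t(\cdot,\cdot,\xi_{tj})$ is finite, and it and the components of $g_t(\cdot,\cdot,\xi_{tj})$ are convex and lower semicontinuous.
\end{itemize}
Here $U_0=\{x_0\}$ and $U_t=\{x:\operatorname{dist}(x,\X_t)<\varepsilon\}$ for $t\ge1$.
\end{itemize}

\begin{rem}\label{rem:reg}
We have dropped the relative interior conditions of \cite{GW}. On the other hand, lower semicontinuity, and the convexity and finiteness of $f_t$ slightly beyond $\X_{t-1}$, are not printed in the list (H1) of \cite{GW}. They are used there: they are hypotheses of Lemmas 2.1 and 3.2 of \cite{G16}, on which Proposition 6.2 and Lemma 6.3 of \cite{GW} rest. They hold whenever $f_t$ and $g_t$ are real-valued and convex on $\R^d\times\R^d$.

Without such a convention SQDP need not be defined. Take $T=2$, $x_0=0$, $\X_1=\X_2=[0,1]$, no other constraints, $f_1=y^2+x^2$ and $f_2=y^2+x^2-\sqrt{x}$. With the initial model $-1$, the first trial point is $0$, where the recourse function $x^2-\sqrt x$ has no subgradient.
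\end{rem}

\subsection{Value functions}

For $(y,x)\in\X_t\times U_{t-1}$, let $\varphi_{tj}(y,x)=f_t(y,x,\xi_{tj})$ if $y\in X_t(x,\xi_{tj})$, and $\varphi_{tj}(y,x)=+\infty$ otherwise. By (H1), $\varphi_{tj}$ is convex and lower semicontinuous, and it is $\alpha_{tj}$-convex on $\X_t\times\X_{t-1}$. For a convex function $W:U_t\to\R$, define
\begin{equation}\label{eq:T}
(\T_{tj}W)(x)=\min_{y\in\X_t}\ \varphi_{tj}(y,x)+W(y),\qquad x\in U_{t-1}.
\end{equation}
If $W\le W'$ on $\X_t$, then $\T_{tj}W\le\T_{tj}W'$ on all of $U_{t-1}$. The next statement is the usual one on partial minimization, as in \cite[Proposition 4.2]{GW}.

\begin{prop}\label{prop:value}
The function $v=\T_{tj}W$ is finite and convex on $U_{t-1}$ and $\alpha_{tj}$-convex on $\X_{t-1}$. For $x\in\X_{t-1}$, problem \eqref{eq:T} has exactly one solution.
\end{prop}

\begin{proof}
The objective is lower semicontinuous on the compact set $\X_t$ and is not identically $+\infty$, so the minimum is finite and attained. Let $y,y'$ be solutions for $x,x'$, and let $s\in(0,1)$. Using $(1-s)y+sy'$ as a candidate gives
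\[
v((1-s)x+sx')\le(1-s)v(x)+sv(x')-\tfrac{\alpha}{2}s(1-s)\big(\|x-x'\|^2+\|y-y'\|^2\big),
\]
with $\alpha=0$ in general and $\alpha=\alpha_{tj}$ if $x,x'\in\X_{t-1}$. The case $x=x'\in\X_{t-1}$ gives $y=y'$.
\end{proof}

The recourse functions are defined by
\begin{equation}\label{eq:dp}
\Q_{T+1}=0,\qquad \Q_t=\sum_j p_{tj}\,\T_{tj}\Q_{t+1},\quad t=T,\dots,1.
\end{equation}
By Proposition~\ref{prop:value}, each $\Q_t$ is finite and convex on $U_{t-1}$, hence continuous there.

\section{The SQDP algorithm}\label{sec:sqdp}

\noindent\textbf{Initialization.} For $t=2,\dots,T$, choose an affine function $\Q_t^0$ with $\Q_t^0\le\Q_t$ on $\X_{t-1}$. Set $\Q_{T+1}^k=0$ for all $k\ge0$. Iteration $k\ge1$ consists of two passes.

\medskip
\noindent\textbf{Forward pass.} Select a scenario $\xi^k=(\xi_1,\xi_2^k,\dots,\xi_T^k)$ and set $x_0^k=x_0$. For $t=1,\dots,T-1$, let $x_t^k$ minimize $\varphi_{tj}(\cdot,x_{t-1}^k)+\Q_{t+1}^{k-1}$ over $\X_t$, where $\xi_{tj}=\xi_t^k$.

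\medskip
\noindent\textbf{Backward pass.} For $t=T,\dots,2$, compute for every $j$
\begin{equation}\label{eq:slope}
\theta_{tj}^k=(\T_{tj}\Q_{t+1}^k)(x_{t-1}^k),\qquad
\beta_{tj}^k\in\partial(\T_{tj}\Q_{t+1}^k)(x_{t-1}^k),
\end{equation}
and set $\Q_t^k=\max(\Q_t^{k-1},\mathcal{C}_t^k)$, where
\begin{equation}\label{eq:cut}
\mathcal{C}_t^k(x)=\sum_jp_{tj}\Big[\theta_{tj}^k+\ip{\beta_{tj}^k}{x-x_{t-1}^k}+\frac{\alpha_{tj}}2\|x-x_{t-1}^k\|^2\Big].
\end{equation}

The models are finite, convex and nondecreasing in $k$, so every step is well defined by Proposition~\ref{prop:value}. We also put $\Q_1^k=\T_{11}\Q_2^k$. Thus $\Q_1^k(x_0)$ is the lower bound after $k$ iterations.

\begin{rem}\label{rem:slope}
We allow any subgradient in \eqref{eq:slope}. In \cite{GW}, $\beta_{tj}^k$ is assembled from Lagrange multipliers and from subgradients of $f_t$ and $g_t$ in $x$, and \eqref{eq:slope} is the property of this vector asserted in the proof of Proposition 6.2. It holds when those subgradients come from the optimality conditions, which is automatic for differentiable data. Indeed, the Lagrangian $\Lambda(y,x)$ then has a subgradient $(u,\beta_{tj}^k)$ at $(\hat y,x_{t-1}^k)$, where $\hat y$ is the solution, such that $\ip{u}{y-\hat y}\ge0$ whenever $y$ satisfies the constraints that were not dualized. At any feasible $(y,x)$, the objective is therefore at least $\Lambda(y,x)\ge\theta_{tj}^k+\ip{\beta_{tj}^k}{x-x_{t-1}^k}$.

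For nonsmooth data the formula must be read in this way. If $T=2$ and $f_2=|y-x|+(y^2+x^2)/2$ on $[-1,1]^2$, then $\Q_2(x)=x^2$ on $[-1,1]$. The partial subgradient $1$ at the origin would give the invalid cut $x+x^2/2$.
\end{rem}

\section{Convergence of SQDP}\label{sec:conv}

We first check that the models are bounded above.

\begin{prop}\label{prop:valid}
For $t=1,\dots,T+1$, the function $\Q_t^\infty:=\sup_k\Q_t^k$ is finite and convex on $U_{t-1}$, and $\Q_t^\infty\le\Q_t$ on $\X_{t-1}$.
\end{prop}

\begin{proof}
A supremum of convex functions is convex. For the bounds we use backward induction, the case $t=T+1$ being trivial. If the claim holds for $t+1$, then
\[
\sum_jp_{tj}\,\T_{tj}\Q_{t+1}^k\le\Q_t\quad\text{on }U_{t-1},\text{ for all }k.
\]
For $t=1$ this is the claim. For $t\ge2$, combining it with \eqref{eq:slope} gives $\mathcal{C}_t^k\le\Q_t+\frac12\max_j\alpha_{tj}(\operatorname{diam}U_{t-1})^2$ on $U_{t-1}$. On $\X_{t-1}$, Proposition~\ref{prop:value} and \eqref{eq:sc} improve this to $\mathcal{C}_t^k\le\Q_t$. The claim follows, since $\Q_t^\infty$ is the supremum of $\Q_t^0$ and the cuts.
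\end{proof}

We next describe the policy of iteration $k$ on the scenario tree. The root $n_0$ is at stage $0$, and the nodes of stage $t$ are the possible histories $(\xi_1,\dots,\xi_t)$. We write $C(n)$ for the set of children of $n$ and $\pi_n>0$ for the probability of reaching $n$. If the history $m$ ends with $\xi_{tj}$, we write $p_m,\varphi_m,\T_m$ for $p_{tj},\varphi_{tj},\T_{tj}$. Set $x_{n_0}^k=x_0$ and, for a node $m\in C(n)$ of stage $t$,
\begin{equation}\label{eq:policy}
x_m^k=\operatorname*{argmin}_{y\in\X_t}\ \varphi_m(y,x_n^k)+\Q_{t+1}^{k-1}(y),
\qquad v_m^k=\T_m\Q_{t+1}^k.
\end{equation}
Suppose that $\xi^k$ visits a node $n$ of stage $t-1<T$. Minimizers are unique, so $x_n^k$ is the trial point $x_{t-1}^k$. Evaluating the new cut there gives
\begin{equation}\label{eq:tight}
\Q_t^k(x_n^k)\ge\sum_{m\in C(n)}p_m\,v_m^k(x_n^k).
\end{equation}
At the root, \eqref{eq:tight} holds by the definition of $\Q_1^k$.

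The sampling assumption of \cite{GW} is:
\begin{itemize}
\item[(H2)] The scenarios $\xi^1,\xi^2,\dots$ are independent, each with the law of $(\xi_1,\dots,\xi_T)$.
\end{itemize}

All limits will be taken with the following standard variant of Dini's theorem.

\begin{lemma}\label{lem:limit}
Let $U\subset\R^d$ be an open convex set or a single point. Let $h_0\le h_1\le\cdots$ be real-valued convex functions on $U$ whose supremum $h$ is finite. If $z_i\to z$ in $U$ and $k_i\to\infty$, then $h_{k_i}(z_i)\to h(z)$.
\end{lemma}

\begin{proof}
For fixed $\ell$ and large $i$, we have $h_\ell(z_i)\le h_{k_i}(z_i)\le h(z_i)$. Both $h_\ell$ and $h$ are finite and convex, hence continuous. Let $i\to\infty$ and then $\ell\to\infty$.
\end{proof}

\begin{thm}[Convergence of SQDP]\label{thm:main}
Assume (H0) and (H1), and suppose that the scenarios $\xi^k$ visit every node infinitely often. Then:
\begin{itemize}
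\item[(i)] for $t=2,\dots,T+1$ and every node $n$ of stage $t-1$,
\[
\lim_{k\to\infty}\ \Q_t(x_n^k)-\Q_t^k(x_n^k)=0;
\]
\item[(ii)] $\Q_1^k(x_0)$ converges to $\Q_1(x_0)$, which is the optimal value of \eqref{eq:msp}, and the policies $(x_n^k)_n$ converge to the unique optimal solution of \eqref{eq:msp}.
\end{itemize}
In particular, under (H0), (H1) and (H2), both conclusions hold almost surely.
\end{thm}

This contains \cite[Theorem 6.4]{GW}. The two sequences of first stage values in that theorem are $F_1^{k-1}(x_{n_1}^k,x_0,\xi_1)=\Q_1^{k-1}(x_0)$ and $\underline{\mathfrak{Q}}_1^k(x_0,\xi_1)=\Q_1^k(x_0)$, and by (ii) the only accumulation point of the policies is the optimal one.

\begin{proof}
Let $\bar x$ be the policy of the limiting models. That is, $\bar x_{n_0}=x_0$ and, for $m\in C(n)$ of stage $t$, the point $\bar x_m$ minimizes $\varphi_m(\cdot,\bar x_n)+\Q_{t+1}^\infty$ over $\X_t$. This minimizer is unique by Propositions~\ref{prop:value} and~\ref{prop:valid}. Denote the minimum by
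\[
a_m=\varphi_m(\bar x_m,\bar x_n)+\Q_{t+1}^\infty(\bar x_m).
\]

\emph{Step 1: for every $n$ and $m\in C(n)$, we have $x_m^k\to\bar x_m$ and $v_m^k(x_n^k)\to a_m$.}

We argue by induction from the root, so we may assume that $x_n^k\to\bar x_n$. The convex functions $v_m^k$ are nondecreasing in $k$ and bounded above by $\T_m\Q_{t+1}^\infty$ on $U_{t-1}$. By Lemma~\ref{lem:limit}, the sequences $v_m^k(x_n^k)$ and $v_m^{k-1}(x_n^k)$ have a common limit $w\le a_m$. By \eqref{eq:policy},
\[
\varphi_m(x_m^k,x_n^k)+\Q_{t+1}^{k-1}(x_m^k)=v_m^{k-1}(x_n^k).
\]
Let $y$ be an accumulation point of $(x_m^k)_k$, and pass to the limit along a subsequence converging to $y$. Lower semicontinuity of $\varphi_m$ and Lemma~\ref{lem:limit} give
\[
\varphi_m(y,\bar x_n)+\Q_{t+1}^\infty(y)\le w\le a_m.
\]
As a function of $y$, the left side has minimum $a_m$, attained only at $\bar x_m$. Hence $w=a_m$ and $y=\bar x_m$. Since $\X_t$ is compact, $x_m^k\to\bar x_m$.

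\medskip
\emph{Step 2: $\Q_t^\infty(\bar x_n)=\Q_t(\bar x_n)$ for $t=1,\dots,T+1$ and every node $n$ of stage $t-1$.}

This is trivial for $t=T+1$. Assume it for $t+1$, and let $k\to\infty$ in \eqref{eq:tight} along the iterations that visit $n$. By Step 1 and Lemma~\ref{lem:limit}, we get $\Q_t^\infty(\bar x_n)\ge\sum_{m\in C(n)}p_ma_m$. With the induction hypothesis, this is the middle inequality in
\begin{equation}\label{eq:chain}
\Q_t(\bar x_n)\ \ge\ \Q_t^\infty(\bar x_n)\ \ge\
\sum_{m\in C(n)}p_m\big[\varphi_m(\bar x_m,\bar x_n)+\Q_{t+1}(\bar x_m)\big]\ \ge\ \Q_t(\bar x_n).
\end{equation}
The first inequality is Proposition~\ref{prop:valid}, and the last follows from \eqref{eq:dp}. So equality holds throughout.

\medskip
\emph{Conclusion.} By the two steps, Lemma~\ref{lem:limit} and the continuity of $\Q_t$, both $\Q_t^k(x_n^k)$ and $\Q_t(x_n^k)$ tend to $\Q_t(\bar x_n)$. This proves (i) and, for $t=1$, that $\Q_1^k(x_0)\to\Q_1(x_0)$.

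The rest of (ii) is the dynamic programming principle. By telescoping, the expected cost of any feasible policy $(x_n)_n$ equals
\[
\Q_1(x_0)+\sum_{n}\sum_{m\in C(n)}\pi_m\big[\varphi_m(x_m,x_n)+\Q_{t+1}(x_m)-(\T_m\Q_{t+1})(x_n)\big],
\]
where $t$ is the stage of $m$. The brackets are nonnegative, and by Proposition~\ref{prop:value} exactly one policy makes them all vanish. Equality in \eqref{eq:chain} shows that this policy is $\bar x$.

Finally, under (H2), the probability that a node $n$ is never visited after iteration $K$ is $\lim_{N\to\infty}(1-\pi_n)^N=0$. A countable union over $n$ and $K$ shows that almost surely every node is visited infinitely often.
\end{proof}

\section{Conclusion and extensions}\label{sec:conc}

We obtained the convergence of SQDP from one forward and one backward induction on the scenario tree. Theorem~\ref{thm:main} holds for each individual sequence of scenarios, so it covers cyclic, dependent and adaptive selection rules that visit every node infinitely often. The cuts enter the proof only through Proposition~\ref{prop:valid} and \eqref{eq:tight}. Both remain true if the quadratic term is deleted from \eqref{eq:cut}, so the theorem also holds for SDDP applied to strongly convex problems.

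The argument gives no rate, and it depends on uniqueness of the solutions of the subproblems. For merely convex costs, infinitely many visits do not imply (i). Take $T=3$, two nodes at stage $2$, $\X_t=[0,1]$, no other constraints, $f_1=f_2=0$, $f_3(y,x)=x^2$ and zero initial models. Visit the two nodes alternately, and break ties by choosing $0$ at the visited node and $1$ at the other. All cuts are then zero, and the error in (i) at either node equals $1$ at every second iteration.

\begin{thebibliography}{99}

\bibitem{ACT} M. Akian, J.-P. Chancelier and B. Tran. Tropical dynamic programming for Lipschitz multistage stochastic programming. arXiv:2010.10619, 2020.

\bibitem{BG} P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

\bibitem{DG} M. D\'iaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.}, 33, 2023. arXiv:2105.07874.

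\bibitem{DR} Y. Du and A. Ruszczy\'nski. Rate of convergence of the bundle method. \emph{J. Optim. Theory Appl.}, 173, 2017. arXiv:1609.00842.

\bibitem{FL} M. Forcier and V. Lecl\`ere. Trajectory following dynamic programming algorithms without finite support assumptions. \emph{J. Convex Anal.}, 30:951--999, 2023.

\bibitem{GLP} P. Girardeau, V. Lecl\`ere and A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. \emph{Math. Oper. Res.}, 40:130--145, 2015.

\bibitem{G16} V. Guigues. Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs. \emph{SIAM J. Optim.}, 26, 2016. arXiv:1408.4439.

\bibitem{GW} V. Guigues and A. Washington. Stochastic quadratic dynamic programming. arXiv:2506.07314, 2025. The method appeared earlier under the name DASC in arXiv:1711.04650.

\bibitem{Kiw} K. C. Kiwiel. Efficiency of proximal bundle methods. \emph{J. Optim. Theory Appl.}, 104:589--603, 2000.

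\bibitem{Lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.}, 191, 2022. arXiv:1912.07702.

\bibitem{L26} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

\bibitem{PP} M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Program.}, 52:359--375, 1991.

\bibitem{PG} A. B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. \emph{Oper. Res. Lett.}, 36:450--455, 2008.

\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\end{thebibliography}

\appendix

\section{Proof of the complexity bound for QCSC}\label{app:qcsc}

The idea is that a short step certifies a small gap, while a long step reduces the gap. It comes from the analysis of null steps in bundle methods \cite{Kiw,DR,DG}.

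\begin{proof}[Proof of Theorem~\ref{thm:qcsc}]
By \eqref{eq:sc}, $\Gamma_k\le\tilde f$ on $X$, which gives the first claim. The same inequality shows that $f'(x)$ is a subgradient at $x$ of $f=\tilde f-\frac\mu2\|\cdot\|^2$ on $X$. Integrating along a segment and using \eqref{eq:A3}, we get for $u,v\in X$
\[
\tilde f(u)-q(u,v)=\int_0^1\ip{f'(v+r(u-v))-f'(v)}{u-v}\,dr\le2M\|u-v\|+\tfrac L2\|u-v\|^2.
\]
Put $s_k=\|x_{k+1}-x_k\|$. Since $t_{k+1}\le\tilde f(x_{k+1})-q(x_{k+1},x_k)$,
\begin{equation}\label{eq:short}
t_{k+1}\le2Ms_k+\tfrac L2s_k^2,\qquad k\ge0.
\end{equation}
In particular $t_1\le2MD+LD^2/2\le\bar t$. For $k\ge1$, the point $x_k$ minimizes the $\mu$-convex function $\Gamma_k$ on $X$, so $\Gamma_{k+1}(x_{k+1})\ge\Gamma_k(x_{k+1})\ge\Gamma_k(x_k)+\frac\mu2s_k^2$. As $\tilde f(y_{k+1})\le\tilde f(y_k)$,
\begin{equation}\label{eq:long}
t_{k+1}\le t_k-\tfrac\mu2s_k^2,\qquad k\ge1.
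\end{equation}
Suppose that $k\ge1$ and $t_{k+1}>\bar\varepsilon$. Then $2Ms_k\le\bar\varepsilon/2+2M^2s_k^2/\bar\varepsilon\le t_{k+1}/2+2M^2s_k^2/\bar\varepsilon$, so \eqref{eq:short} and \eqref{eq:long} give
\[
t_{k+1}\le\big(4M^2/\bar\varepsilon+L\big)s_k^2\le\kappa\,(t_k-t_{k+1}).
\]
Hence $t_{k+1}\le\frac{\kappa}{1+\kappa}t_k\le e^{-1/(1+\kappa)}t_k$. The gaps are nonincreasing, so $t_k>\bar\varepsilon$ implies $\bar\varepsilon<e^{-(k-1)/(1+\kappa)}\,\bar t$, which is the stated bound.
\end{proof}

\end{document}
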